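# Sharp Convergence Orders for the Alternating Minimization Algorithm under Polyak–Łojasiewicz–Kurdyka Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case convergence order of the proximal alternating minimization algorithm for structured nonsmooth and nonconvex problems. Under the Polyak–Łojasiewicz–Kurdyka condition with exponent $q\in(0,1/2)$, Bento, Mordukhovich, Mota, and Soubeyran proved finite or superlinear convergence, and the general theory of descent methods gives the order $1/(2q)$. We prove under the same assumptions that the values and the iterates converge with Q-order $(1-q)/q$, and that this order is best possible. Without proximal terms, the optimal order for the values is its square. We also find the optimal rates for the values, for every $q$, when the coupling gradient is only $\nu$-Hölder continuous. An application to potential games extends the order $(1-q)/q$ to any number of blocks.

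**Keywords:** alternating minimization, PLK conditions, superlinear convergence, Hölder continuous gradients, potential games

## 1 Introduction

We study the problem
$$\text{minimize }\ L(x,y):=f(x)+Q(x,y)+g(y),\qquad (x,y)\in\mathbb R^n\times\mathbb R^m,\tag{1}$$
in which $f$ and $g$ are proper lower semicontinuous (l.s.c.) functions with values in $\overline{\mathbb R}:=\mathbb R\cup\{\infty\}$ and $Q$ is smooth. No convexity is assumed. The *alternating minimization algorithm* of Attouch, Bolte, Redont, and Soubeyran [2] generates $z_k=(x_k,y_k)$ by
$$x_{k+1}\in\operatorname*{argmin}_u\Big\{L(u,y_k)+\frac1{2\lambda_k}\|u-x_k\|^2\Big\},\tag{2}$$
$$y_{k+1}\in\operatorname*{argmin}_v\Big\{L(x_{k+1},v)+\frac1{2\mu_k}\|v-y_k\|^2\Big\}.\tag{3}$$

Suppose that $\nabla Q$ is locally Lipschitz, that the stepsizes stay away from $0$ and $\infty$, and that $L$ satisfies the *Polyak–Łojasiewicz–Kurdyka (PLK) condition* with exponent $q\in(0,1/2)$ at the limit of $\{z_k\}$. Linear convergence was shown in [2]. Bento, Mordukhovich, Mota, and Soubeyran [7, Theorems 4.2 and 4.3] strengthened this to finite termination or superlinear convergence; see also [6]. The algorithm belongs to the abstract class of descent methods of [3], for which Qian and Pan [14] obtained the Q-order $1/(2q)$. This order also appears in the recent works [16, 17], and it is the best one we know of for (2), (3).

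We obtain the following improvements. Put $p:=(1-q)/q$.

- Under the assumptions of [7], values and iterates converge with **Q-order $p>1/(2q)$**. For $q=1/3$, for instance, the order rises from $3/2$ to $2$.
- The rates for the values need **no upper bound on the stepsizes**. If both proximal terms are dropped, the Q-order is **$p^2$**.
- If $\nabla Q$ is only $\nu$-Hölder, the values converge superlinearly for **$q<\nu/(1+\nu)$**, with Q-order $\nu p$ and R-order $\min\{p,\nu^2p^2\}$. The usual descent argument gives superlinear convergence only for $q<\nu/2$. We also find the rates for all remaining $q$.

Examples show that these orders and the threshold $\nu/(1+\nu)$ are optimal.

The order $p$ is classical for the proximal point method on *convex* functions with growth of order $1/(1-q)$; see [13], [8, Section 5.1], and [5, Example 3.9]. There a step is never longer than the distance to the solution set, and we prove a blockwise substitute for this fact. We also use several known ideas. PLK conditions bound distances to sublevel sets [9]. Testing both subproblems against one reference point goes back to [11]. A variational principle in a single block was used for alternating projections in [12]. Linear rates without proximal terms under a proximal Polyak–Łojasiewicz condition can be found in [15].

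Section 2 contains the assumptions and the PLK conditions. Section 3 constructs the examples giving lower bounds. Section 4 proves the convergence rates, and Section 5 applies the method to potential games.

## 2 Basic Assumptions and PLK Conditions

We use the convention $1/\infty=0$ and impose the following standing assumptions.

$(\mathcal H)$ The functions $f,g$ are proper and l.s.c., $Q$ is $\mathcal C^1$-smooth, $\inf L>-\infty$, and $L(\cdot,y_0)$ is proper.

$(\mathcal H_1)$ The sequence $\{z_k\}$ is bounded and satisfies (2), (3) with $\lambda_k,\mu_k\in[r_-,\infty]$ for some $r_-\in(0,\infty]$.

The stepsizes are called *bounded* if $\lambda_k,\mu_k\le r_+<\infty$ for all $k$. The case $r_-=\infty$ is the algorithm without proximal terms. The letters $c,C$ denote positive constants that do not depend on the iteration index and may change from line to line.

Define the half-steps and their parameters by
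$$w_{2k}:=(x_k,y_k),\quad w_{2k+1}:=(x_{k+1},y_k),\quad \alpha_{2k+1}:=\frac1{\lambda_k},\quad \alpha_{2k+2}:=\frac1{\mu_k},\quad \sigma_j:=\alpha_j\|w_j-w_{j-1}\|.$$
For a fixed $j$, we write
$$w_{j-1}=(x,y),\qquad w_j=(x^+,y),\qquad w_{j+1}=(x^+,y^+).\tag{4}$$
This is literal for odd $j$. For even $j$ the names of the two blocks are exchanged, which affects none of the arguments.

Let $K$ be a product of two closed balls that contains the closed unit ball around every $w_j$. Since $\nabla Q$ is uniformly continuous on the convex set $K$, there is a continuous, nondecreasing, concave function $\omega$ with $\omega(0)=0$ such that, on $K$,
$$\|\nabla_xQ(x,y)-\nabla_xQ(x,v)\|\le\omega(\|y-v\|),\qquad \|\nabla_yQ(x,y)-\nabla_yQ(u,y)\|\le\omega(\|x-u\|).$$
Integration along $[u,x]$ gives
$$|Q(x,y)-Q(u,y)-Q(x,v)+Q(u,v)|\le\|x-u\|\,\omega(\|y-v\|),\tag{5}$$
and the same holds with the blocks exchanged. Set
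$$\Omega(t):=\omega(t)+t/r_-.$$
By concavity, $\omega(\tau t)\le\tau\omega(t)$ and $\Omega(\tau t)\le\tau\Omega(t)$ for $\tau\ge1$. The coupling is called *$\nu$-Hölder*, with $\nu\in(0,1]$, if we can take $\omega(t)=\ell t^\nu$.

We only need the *regular (Fréchet) subdifferential*
$$\partial h(u):=\Big\{\xi\ \Big|\ \liminf_{v\to u}\frac{h(v)-h(u)-\langle\xi,v-u\rangle}{\|v-u\|}\ge0\Big\}.$$
The first lemma collects standard facts; cf. [2].

**Lemma 2.1.** *The following hold.*

**(i)** *For $j\ge2$, we have $L(w_j)+\frac{\alpha_j}2\|w_j-w_{j-1}\|^2\le L(w_{j-1})<\infty$. Hence $L(w_j)$ decreases to a finite limit $L^*$, and $\sigma_j\to0$.*

**(ii)** *$L=L^*$ on the compact set $\Gamma$ of cluster points of $\{w_j\}$.*

**(iii)** *In the notation (4), if $(x^+,v)\in K$ and $\xi\in\partial[L(x^+,\cdot)](v)$, then*
$$\operatorname{dist}\big(0,\partial L(x^+,v)\big)\le\sigma_j+\omega(\|v-y\|)+\|\xi\|.$$

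**Proof.** For (i), test each subproblem with the previous iterate and use $\alpha_j\le1/r_-$.

For (ii), let $(\bar x,\bar y)\in\Gamma$. Lower semicontinuity gives $L(\bar x,\bar y)\le L^*$. The function $Q$ and the proximal terms are uniformly Lipschitz on $K$. Testing (2) with $\bar x$ and (3) with $\bar y$ therefore gives
$$f(x_k)\le f(\bar x)+C\|x_k-\bar x\|,\qquad g(y_k)\le g(\bar y)+C\|y_k-\bar y\|\qquad(k\ge1).$$
Passing to the limit along a subsequence of $\{w_j\}$ tending to $(\bar x,\bar y)$ yields $L^*\le L(\bar x,\bar y)$.

For (iii), the optimality of $x^+$ gives $-\alpha_j(x^+-x)-\nabla_xQ(x^+,y)\in\partial f(x^+)$. We also have $\xi-\nabla_yQ(x^+,v)\in\partial g(v)$. Hence
$$\big(-\alpha_j(x^+-x)+\nabla_xQ(x^+,v)-\nabla_xQ(x^+,y),\ \xi\big)\in\partial L(x^+,v).\qquad\square$$

**Definition 2.2.** Let $\varphi\colon[0,\eta]\to[0,\infty)$ be continuous and concave, with $\varphi(0)=0$, $\varphi\in\mathcal C^1(0,\eta)$, and $\varphi'>0$. An l.s.c. function $h$ satisfies the *PLK condition* at $\bar u\in\operatorname{dom}h$ with *desingularizing function* $\varphi$ if
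$$\varphi'\big(h(u)-h(\bar u)\big)\operatorname{dist}\big(0,\partial h(u)\big)\ge1$$
for all $u$ near $\bar u$ with $0<h(u)-h(\bar u)<\eta$. The condition has *exponent* $q\in[0,1)$ if $\varphi(t)=Mt^{1-q}$ for some $M>0$.

The version with the limiting subdifferential used in [2, 7] implies this one. Our last standing assumption is:

$(\mathcal H_2)$ $L$ satisfies the PLK condition at every point of $\Gamma$ with the same $\varphi$.

The assumptions of [7, Theorems 4.2 and 4.3] imply $(\mathcal H)$, $(\mathcal H_1)$, and $(\mathcal H_2)$, with $\Gamma$ a singleton, $\nu=1$, and bounded stepsizes.

We use the notation
$$\Psi:=L-L^*,\qquad a_k:=\Psi(z_k),\qquad b_j:=\Psi(w_j),\qquad s_j:=\varphi(b_j),\qquad\gamma:=1/\varphi'.$$
The function $\gamma$ is positive and nondecreasing. Since $\Gamma$ is compact and $\operatorname{dist}(w_j,\Gamma)\to0$, Lemma 2.1(ii) provides $\delta\in(0,1)$ and $j_0\ge2$ such that, for all $j\ge j_0$, we have $b_j<\eta$, $7s_j\le\delta$, and
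$$\gamma(\Psi(z))\le\operatorname{dist}\big(0,\partial L(z)\big)\quad\text{whenever }\|z-w_j\|\le\delta\text{ and }0<\Psi(z)<\eta.\tag{6}$$

A nonnegative sequence $e_k\to0$ has *Q-order* $\tau>1$ if $e_{k+1}\le Ce_k^\tau$ for large $k$. It has *R-order* $\tau$ if $e_k\le C\exp(-c\tau^k)$ for large $k$. Both notions allow finite termination.

## 3 PLK Exponents and Lower Bounds on Convergence Rates

For $q\in(0,1)$ and $\nu\in(0,1]$, put
$$p:=\frac{1-q}q,\qquad\theta:=\nu p,\qquad\kappa:=\min\{p,\theta^2\},\qquad\rho:=\frac1{1-q}=1+\frac1p.$$
The conditions $\theta>1$, $q<\nu/(1+\nu)$, and $\rho<1+\nu$ are equivalent. When $\theta<1$, we also put
$$\zeta:=\frac1\theta-1,\qquad\beta:=\frac\rho\zeta=\frac{\nu}{(1+\nu)q-\nu}.$$
We write $A\asymp B$ if $cB\le A\le CB$.

The analyses in [6, 7, 14] rest on two properties, sufficient decrease and relative error. The first example shows that these two properties cannot give an order above $1/(2q)$.

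**Example 3.1.** Let $q\in(0,1/2)$. The function $h(x,y):=|x|^\rho$ on $\mathbb R^2$ has PLK exponent $q$. For small $x_0>0$, define $x_{k+1}:=x_k^{1/(2q)}$ and $y_{k+1}:=y_k+x_k^{\rho/2}$. This sequence converges, and
$$\|z_{k+1}-z_k\|^2\le2x_k^\rho\le4\big(h(z_k)-h(z_{k+1})\big),\qquad\|\nabla h(z_{k+1})\|=\rho x_k^{\rho/2}\le\rho\|z_{k+1}-z_k\|.$$
So both properties hold, while $h(z_{k+1})=h(z_k)^{1/(2q)}$.

The next example gives lower bounds for (2), (3) for all $q$ and $\nu$.

**Example 3.2.** On $\mathbb R^2$, let
$$L(x,y):=\frac{|x|^\rho}\rho+\frac{|x-y|^{1+\nu}}{1+\nu}+\frac{|y|^\rho}\rho.$$
The coupling is $\nu$-Hölder. Since $L$ is convex and $L(z)\ge c\|z\|^\rho$, we have
$$L(z)\le\|\nabla L(z)\|\,\|z\|\le C\|\nabla L(z)\|\,L(z)^{1-q}.$$
Thus $L$ has PLK exponent $q$ at the origin.

Take $x_0=y_0=1$ and $\lambda_k=\mu_k=1/\alpha$, where $\alpha\ge0$ and $1/0=\infty$. Put $u_{2k}:=x_k$, $u_{2k+1}:=y_k$, and $[t]^s:=\operatorname{sign}(t)|t|^s$. Then $u_{j+1}=T(u_j,u_{j-1})$, where $T(a,b)$ is the unique root $t$ of
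$$[t]^{1/p}+[t-a]^\nu+\alpha(t-b)=0.$$
For positive arguments, $T$ is positive and nondecreasing in each argument, and $T(a,a)<a$. By induction, $\{u_j\}$ is positive and nonincreasing, and
$$u_{j+1}^{1/p}=(u_j-u_{j+1})^\nu+\alpha(u_{j-1}-u_{j+1}).$$
Consequently $u_j\to0$ and
$$u_j-u_{j+1}\le u_{j+1}^{1/\theta},\qquad\alpha(u_{j-1}-u_{j+1})\le u_{j+1}^{1/p}.\tag{7}$$

Suppose that $\theta\ge1$. Then (7) gives $u_j\le2u_{j+1}^{1/\theta}$ and $\alpha u_{j-1}\le(1+\alpha)u_{j+1}^{1/p}$. Moreover, $\|z_k\|\asymp x_k$ and $a_k\asymp x_k^\rho$. Hence both $e_k=a_k$ and $e_k=\|z_k\|$ are positive and satisfy
$$e_{k+1}\ge c\,e_k^{\theta^2}\quad\text{if }\alpha=0,\qquad e_{k+1}\ge c\,e_k^{\kappa}\quad\text{if }\alpha>0.$$
Thus neither the Q-order nor the R-order can exceed $\theta^2$ in the first case or $\kappa$ in the second. For $\theta=1$, the convergence is at best linear.

Suppose that $\theta<1$. The mean value theorem and (7) give
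$$u_{j+1}^{-\zeta}-u_j^{-\zeta}\le\zeta u_{j+1}^{-1/\theta}(u_j-u_{j+1})\le\zeta.$$
Therefore $\|z_k\|\ge ck^{-1/\zeta}$ and $a_k\ge ck^{-\beta}$.

When $\theta>1$ and $\nu=1$, we have $\theta=\kappa=p$. When $\theta>1$ and $\nu<1$, we have $\theta<\kappa$, and the last example shows that the Q-order can be as low as $\theta$.

**Example 3.3.** Let $\nu<1$, $\theta>1$, $f=g=|\cdot|^\rho/\rho$ on $\mathbb R$, and $\lambda_k=\mu_k=1$. For $t\in[0,1]$, let $P(t)$ be the minimizer of $f(u)+(u-t)^2/2$. Then $P(t)+P(t)^{1/p}=t$, so $(t/2)^p\le P(t)\le t^p$.

Take $y_0>0$ sufficiently small; the constants below do not depend on it. Set $y_{k+1}:=P(y_k)\le y_k/4$ and
$$x_k:=0,\quad h_k:=y_k^\nu\quad(k\text{ even}),\qquad\qquad x_k:=P(y_{k-1}^\nu),\quad h_k:=-x_k\quad(k\text{ odd}).$$
For odd $k$ we have $x_k\asymp y_{k-1}^\theta\asymp y_k^\nu$, and so $x_k>y_k$. For all $k$ we have $|h_k|\le Cy_k^\nu$.

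Fix a $\mathcal C^\infty$ function $\chi\colon\mathbb R^2\to[0,1]$ supported in $[-\frac12,\frac12]^2$ and equal to $1$ on $[-\frac14,\frac14]^2$. Define
$$Q(x,y):=-\sum_{k\ge0}h_k\,x\,\chi\Big(\frac x{y_k},\frac y{y_k}-1\Big).$$
The terms have disjoint supports. The $k$th term has gradient $O(y_k^\nu)$ and Hessian $O(y_k^{\nu-1})$, so its gradient is $\nu$-Hölder uniformly in $k$. It follows that $Q\in\mathcal C^1$, that $\nabla Q$ is $\nu$-Hölder, and that $|Q|\le C|y|^{1+\nu}$ and $\|\nabla Q\|\le C|y|^\nu$.

Since $1+\nu>\rho$ and $Q=0$ for $|y|\ge2y_0$, we have $|Q(x,y)|\le g(y)/2$ everywhere. Hence $L(z)\asymp\|z\|^\rho$. Also $\|\nabla L(z)\|\ge c\|z\|^{1/p}$ near $0$, because $\nu>1/p$. Thus $L$ has PLK exponent $q$ at the origin.

We check (2). Up to a constant, its objective is
$$F(u)=f(u)+u^2/2-x_ku-h_ku\,\chi(u/y_k,0).$$
For even $k$, we have $F(u)\ge f(u)+u^2/2-h_k|u|$. The right side is minimized at $u=P(h_k)=x_{k+1}\le y_k^\theta\le y_k/4$, where equality holds. For odd $k$,
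$$F(u)=f(u)+u^2/2-x_ku\big(1-\chi(u/y_k,0)\big)\ge0=F(x_{k+1}).$$
Indeed, the last term vanishes for $|u|\le y_k/4$, and otherwise $f(u)/|u|\ge cy_k^{1/p}\ge x_k$.

We check (3). Either $x_{k+1}=0$ or $x_{k+1}>y_{k+1}$, so $Q(x_{k+1},v)=0$ for all $v\le y_k/2$. On this half-line the function
$$G(v)=g(v)+Q(x_{k+1},v)+(v-y_k)^2/2$$
is therefore minimized at $P(y_k)=y_{k+1}$. For $v>y_k/2$ we have $G(v)\ge g(y_k/2)/2>y_k^2/2=G(0)$, because $\rho<2$.

Thus $\{z_k\}$ is generated by (2), (3) and tends to $0$. For every even $k$ we have $\|z_{k+1}\|\ge2^{-p}\|z_k\|^\theta$, and hence $a_{k+1}\ge c\,a_k^\theta$.

## 4 Main Results

We begin with three lemmas. The first is a standard variational argument (cf. [9, 12]), proved here in the form we need.

**Lemma 4.1.** *Let $h\colon\mathbb R^d\to\overline{\mathbb R}$ be l.s.c., let $0\le b<h(u)<\eta$, and put $D:=\varphi(h(u))-\varphi(b)$. For each $\tau>0$, there is $v$ with $\|v-u\|\le\tau D$ and $h(v)\le h(u)$ such that either $h(v)\le b$, or*
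$$h(v)>b\quad\text{and}\quad\operatorname{dist}\big(0,\partial h(v)\big)\le\frac2\tau\,\gamma(h(v)).$$

**Proof.** Put $\tilde h:=\min\{\eta,\max\{b,h\}\}$. The function
$$H(v):=\varphi(\tilde h(v))+\frac{\|v-u\|^2}{\tau^2D}$$
is l.s.c. and coercive, so it has a minimizer $v$. The inequality $H(v)\le H(u)$ gives $\|v-u\|\le\tau D$ and $h(v)\le h(u)$.

Suppose that $h(v)>b$. For $v'$ near $v$ we have $h(v')>b$, and therefore
$$h(v')\ge\tilde h(v')\ge\varphi^{-1}\Big(H(v)-\frac{\|v'-u\|^2}{\tau^2D}\Big),$$
with equality at $v'=v$. The right side is differentiable at $v$, so its gradient $-2\gamma(h(v))(v-u)/(\tau^2D)$ belongs to $\partial h(v)$. Its norm is at most $2\gamma(h(v))/\tau$. $\square$

We apply this lemma first in both blocks and then in a single block.

**Lemma 4.2.** *Let $j\ge j_0$, and use the notation (4).*

**(i)** *If $\|z-w_j\|\le4s_j$ and $0\le b\le\Psi(z)\le b_j$, then there is $\bar z\in K$ with*
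$$\Psi(\bar z)\le b,\qquad\|\bar z-z\|\le3\big(\varphi(\Psi(z))-\varphi(b)\big).$$

**(ii)** *If $0\le b<b_j$ and $D:=s_j-\varphi(b)$, then there is $w'=(x^+,v)$ with $\|v-y\|\le4D$ and $\Psi(w')\le b_j$ such that either $\Psi(w')\le b$, or*
$$\Psi(w')>b\quad\text{and}\quad\gamma(\Psi(w'))\le2\sigma_j+8\omega(D).$$

**Proof.** (i) If $\Psi(z)=b$, take $\bar z=z$. Otherwise apply Lemma 4.1 to $h=\Psi$ and $u=z$ with $\tau=3$. The resulting point lies within $7s_j\le\delta$ of $w_j$, so (6) excludes the second alternative.

(ii) Apply Lemma 4.1 to $h=\Psi(x^+,\cdot)$ and $u=y$ with $\tau=4$. In the second alternative, (6) and Lemma 2.1(iii) give
$$\gamma(\Psi(w'))\le\sigma_j+\omega(4D)+\tfrac12\gamma(\Psi(w')),$$
which implies the claim. $\square$

The next lemma uses the minimality in (2), (3) beyond the two properties discussed in Example 3.1.

**Lemma 4.3.** *Let $j>j_0$ and $b_{j+1}>0$, and use the notation (4). Then:*

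**(i)** $\gamma(b_{j+1})\le2\sigma_j+8\,\Omega(s_j-s_{j+1})$.

**(ii)** *If $\bar z=(\bar x,\bar y)\in K$ and $\Psi(\bar z)\le b_{j+1}$, then $\sigma_j\le\|\bar x-x\|/r_-+2\,\Omega(\|\bar y-y\|)$.*

**(iii)** $\sigma_j\le9\,\Omega(s_{j-1}-s_{j+1})$.

**Proof.** (i) Lemma 2.1(iii) with $v=y^+$ and $\xi=-\alpha_{j+1}(y^+-y)$, together with (6), gives
$$\gamma(b_{j+1})\le\sigma_j+\Omega(\|y^+-y\|).\tag{8}$$
Fix $b\in[0,b_{j+1})$, and take $D$ and $w'=(x^+,v)$ from Lemma 4.2(ii).

If $\|y^+-y\|\le4D$, then (8) yields $\gamma(b_{j+1})\le\sigma_j+4\Omega(D)$.

If $\|y^+-y\|>4D$, then $v$ is closer to $y$ than $y^+$ is. The minimality of $y^+$ forces $\Psi(w')\ge b_{j+1}>b$. So the second alternative of Lemma 4.2(ii) holds, and
$$\gamma(b_{j+1})\le\gamma(\Psi(w'))\le2\sigma_j+8\omega(D).$$

In both cases $\gamma(b_{j+1})\le2\sigma_j+8\Omega(D)$. Letting $b\uparrow b_{j+1}$ proves (i).

(ii) Put $d_1:=\|\bar x-x\|$, $d_2:=\|\bar y-y\|$, and $\Delta:=\|x^+-x\|$. Testing the two subproblems with $\bar x$ and $\bar y$ gives
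$$L(x^+,y)+\tfrac{\alpha_j}2\Delta^2\le L(\bar x,y)+\tfrac{\alpha_j}2d_1^2,\qquad L(x^+,y^+)\le L(x^+,\bar y)+\tfrac{\alpha_{j+1}}2d_2^2.$$
All these values are finite, since $\operatorname{dom}L=\operatorname{dom}f\times\operatorname{dom}g$. Add the two inequalities and use $L(\bar z)\le L(x^+,y^+)$ to get
$$\tfrac{\alpha_j}2\Delta^2\le\tfrac{\alpha_j}2d_1^2+\tfrac{\alpha_{j+1}}2d_2^2+\big[L(\bar x,y)+L(x^+,\bar y)-L(x^+,y)-L(\bar x,\bar y)\big].$$
The functions $f$ and $g$ cancel in the bracket. By (5), the bracket is at most $(\Delta+d_1)\omega(d_2)$. Multiplying by $2\alpha_j$ and completing the squares gives
$$\big(\sigma_j-\omega(d_2)\big)^2\le\big(\alpha_jd_1+\omega(d_2)\big)^2+(d_2/r_-)^2.$$
Hence $\sigma_j\le d_1/r_-+2\omega(d_2)+d_2/r_-$, which implies (ii).

(iii) Apply Lemma 4.2(i) at the index $j-1$, with $z=w_{j-1}$ and $b=b_{j+1}$. It provides a point $\bar z$ admissible in (ii) with $d_1,d_2\le3(s_{j-1}-s_{j+1})$. The claim follows from (ii). $\square$

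We first obtain an estimate valid for every $\mathcal C^1$ coupling and every desingularizing function.

**Theorem 4.4.** *Assume $(\mathcal H)$, $(\mathcal H_1)$, and $(\mathcal H_2)$. For all large $k$ with $a_{k+1}>0$,*
$$\frac1{\varphi'(a_{k+1})}\le26\,\Omega\big(\varphi(a_k)-\varphi(a_{k+1})\big).\tag{9}$$

**Proof.** Combine (i) and (iii) of Lemma 4.3 for $j=2k+1$, using $s_j\le s_{j-1}$. $\square$

With $\psi:=\varphi^{-1}$ and $e_k:=\varphi(a_k)$, estimate (9) reads $\psi'(e_{k+1})\le26\,\Omega(e_k-e_{k+1})$. For linear $\Omega$, equality here is the proximal point recursion for the scalar convex function $\psi$. A comparison with this recursion was established in [10] for convex costs and Lipschitz $\psi'$, a setting that does not cover $\varphi(t)=Mt^{1-q}$ with $0<q<1/2$.

We now state the rates for the *values* $a_k=L(z_k)-L^*$.

**Theorem 4.5.** *Assume $(\mathcal H)$, $(\mathcal H_1)$, and $(\mathcal H_2)$ with $\varphi(t)=Mt^{1-q}$, and let the coupling be $\nu$-Hölder. Then:*

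**(i)** *If $q=0$, then $a_k=0$ for all large $k$.*

**(ii)** *If $0<q<\frac\nu{1+\nu}$, then $\{a_k\}$ has Q-order $\theta=\nu\frac{1-q}q$ and R-order $\kappa=\min\{p,\theta^2\}$. Without proximal terms, it has Q-order $\theta^2$. In particular, for $\nu=1$ and $q\in(0,\frac12)$,*
$$L(z_{k+1})-L^*\le C\big(L(z_k)-L^*\big)^{\frac{1-q}q}\quad\text{for all large }k.$$

**(iii)** *If $q=\frac\nu{1+\nu}$, then $\{a_k\}$ converges Q-linearly.*

**(iv)** *If $\frac\nu{1+\nu}<q<1$, then $a_k\le Ck^{-\beta}$ with $\beta=\frac\nu{(1+\nu)q-\nu}$.*

*For each pair $(q,\nu)$, the orders in (ii) and the exponent in (iv) cannot be increased, and the convergence in (iii) need not be superlinear.*

**Proof.** The optimality statements follow from Examples 3.2 and 3.3. For the upper bounds we may assume that $b_j>0$ for all $j$, since otherwise $a_k=0$ eventually. All indices below are large.

**(i)** The left side of (9) equals $1/M$, while the right side tends to $0$. This is a contradiction.

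Now let $q>0$. Then $\gamma(b)=c\,\varphi(b)^{1/p}$, and $\Omega(t)\le Ct^\nu$ on $[0,1]$. With $e_k=\varphi(a_k)=Ma_k^{1/\rho}$, estimate (9) becomes
$$e_{k+1}^{1/\theta}\le C(e_k-e_{k+1}).\tag{10}$$

**(ii)** By (10), $e_{k+1}\le Ce_k^\theta$, and hence $a_{k+1}\le Ca_k^\theta$.

Without proximal terms we have $\sigma_j=0$, so Lemma 4.3(i) gives $s_{j+1}\le Cs_j^\theta$. Applying this twice yields $a_{k+1}\le Ca_k^{\theta^2}$.

To obtain the R-order, define
$$t_{j+1}:=(\sigma_j+s_j^\nu)^p.$$
Then $t_j\to0$, and Lemma 4.3(i) gives $s_j\le Ct_j$.

Fix $j$ and use the notation (4). Apply Lemma 4.2(ii) at the index $j-1$ with $b=0$. At that index the roles of the blocks are exchanged, so we obtain a point $w'=(u,y)$ with $\|u-x\|\le4s_{j-1}$. If $\Psi(w')\le0$, set $\bar z:=w'$. Otherwise
$$\varphi(\Psi(w'))\le\min\{s_{j-1},Ct_j\},$$
and Lemma 4.2(i), at the index $j-1$, gives $\bar z$ with $\Psi(\bar z)\le0$ and $\|\bar z-w'\|\le3\varphi(\Psi(w'))$. In both cases $\bar z=(\bar x,\bar y)\in K$ satisfies
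$$\Psi(\bar z)\le0,\qquad\|\bar x-x\|\le7s_{j-1},\qquad\|\bar y-y\|\le Ct_j.$$
Lemma 4.3(ii) now gives $\sigma_j\le C(s_{j-1}+t_j^\nu)$. Since $s_{j-1}\le Ct_{j-1}$ and $s_j\le Ct_j$, we obtain
$$t_{j+1}\le C\max\{t_{j-1}^p,\,t_j^\theta\}.$$

As $p\ge\theta>1$, the sequence $\hat t_j:=At_j$ satisfies $\hat t_{j+1}\le\max\{\hat t_{j-1}^{\,p},\hat t_j^{\,\theta}\}$ if $A$ is a sufficiently large constant. Choose a large $J$ with $\hat t_J,\hat t_{J+1}<1$. Then choose $c>0$ such that
$$\hat t_j\le\exp(-c\,\kappa^{j/2})$$
for $j=J,J+1$. Because $p\ge\kappa$ and $\theta\ge\sqrt\kappa$, this bound extends by induction to all $j\ge J$. Finally, $a_k\le Ct_{2k}^\rho$, so $\{a_k\}$ has R-order $\kappa$.

**(iii)** Here $\theta=1$, and (10) gives $e_{k+1}\le\frac C{1+C}e_k$.

**(iv)** We follow the usual argument for such recursions [1], with $\zeta=1/\theta-1>0$. If $e_{k+1}\ge e_k/2$, then (10) gives
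$$e_{k+1}^{-\zeta}-e_k^{-\zeta}\ge\zeta e_k^{-1/\theta}(e_k-e_{k+1})\ge\zeta2^{-1/\theta}/C.$$
Otherwise $e_{k+1}^{-\zeta}-e_k^{-\zeta}\ge(2^\zeta-1)e_k^{-\zeta}\ge2^\zeta-1$. Summing gives $e_k\le Ck^{-1/\zeta}$, and so $a_k\le Ck^{-\rho/\zeta}=Ck^{-\beta}$. $\square$

The last theorem of this section concerns the *iterates*.

**Theorem 4.6.** *In the setting of Theorem 4.5, let the stepsizes be bounded, and let $q<\frac{2\nu}{1+\nu}$, which is no restriction for $\nu=1$. Then $\{z_k\}$ converges to a point $z^*$, and:*

**(i)** *If $q=0$, then $z_k=z^*$ for all large $k$.*

**(ii)** *If $0<q<\frac\nu{1+\nu}$, then $\{\|z_k-z^*\|\}$ has R-order $\kappa$. If in addition $\nu=1$, then*
$$\|z_{k+1}-z^*\|\le C\|z_k-z^*\|^{\frac{1-q}q}\quad\text{for all large }k.$$

**(iii)** *If $q=\frac\nu{1+\nu}$, then $z_k\to z^*$ R-linearly.*

**(iv)** *If $q>\frac\nu{1+\nu}$, then $\|z_k-z^*\|\le Ck^{-(\beta-1)/2}$.*

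**Proof.** Put $\Delta_k:=\|z_{k+1}-z_k\|$. Lemma 2.1(i) gives
$$\Delta_k^2\le2r_+(a_k-a_{k+1})\le2r_+a_k.\tag{11}$$
In cases (i)–(iii), Theorem 4.5 and (11) show that $\sum_k\Delta_k<\infty$. Summing the tails gives (i), (iii), and the R-order in (ii).

In case (iv) we have $\beta>1$. By (11) and the Cauchy–Schwarz inequality,
$$\sum_{i=k}^{2k-1}\Delta_i\le(2r_+k\,a_k)^{1/2}\le Ck^{-(\beta-1)/2}.$$
Adding these bounds for $k,2k,4k,\dots$ proves convergence and (iv).

It remains to prove the Q-order in (ii) for $\nu=1$. If some $a_k$ vanishes, the iterates are constant from then on by (11). Otherwise Lemma 4.3(iii) gives
$$\Delta_k\le r_+(\sigma_{2k+1}+\sigma_{2k+2})\le18\,r_+\Omega(s_{2k}),$$
and (8) with $j=2k+1$ gives $\gamma(a_{k+1})\le C\Delta_k$. Since $\Omega$ is linear, we conclude that
$$\Delta_k\le C\varphi(a_k),\qquad\varphi(a_{k+1})\le C\Delta_k^p.\tag{12}$$
Hence $\Delta_{k+1}\le C\Delta_k^p$. As $p>1$, we have $\Delta_{k+1}\le\Delta_k/3$ for large $k$, and so
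$$\tfrac12\Delta_k\le\|z_k-z^*\|\le\tfrac32\Delta_k.$$
It follows that $\|z_{k+1}-z^*\|\le C\|z_k-z^*\|^p$. $\square$

By Example 3.2, assertions (ii) and (iii) are optimal for every $\nu$, and (iv) is optimal for $\nu=1$, where it is the rate from [2]. We do not claim that (iv) is optimal for $\nu<1$.

## 5 Applications to Noncooperative Games

Algorithm (2), (3) describes two players who take turns in a game with potential $L$ and pay quadratic costs to move [4]. The order $p$ persists for any number of players.

Consider the potential
$$L(z)=\sum_{i=1}^Nf_i(z^i)+Q(z),\qquad z=(z^1,\dots,z^N),$$
where the $f_i$ are proper and l.s.c. on Euclidean spaces and $\nabla Q$ is locally Lipschitz. In round $k$, the players $i=1,\dots,N$ successively choose
$$z^i_{k+1}\in\operatorname*{argmin}_u\Big\{f_i(u)+Q(z_{k+1}^{<i},u,z_k^{>i})+\frac1{2\lambda_k^i}\|u-z_k^i\|^2\Big\},$$
where $0<r_-\le\lambda_k^i\le r_+<\infty$.

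**Theorem 5.1.** *Suppose that $z_k\to z^*$ and that $L$ has PLK exponent $q\in(0,1/2)$ at $z^*$. Then $L(z_k)-L(z^*)$ and $\|z_k-z^*\|$ both have Q-order $(1-q)/q$.*

**Proof.** As in Lemma 2.1(i) and (ii), $a_k:=L(z_k)-L(z^*)$ decreases to $0$ and (11) holds. We may therefore assume that all $a_k$ are positive. Both claims follow from (12), as in the proof of Theorem 4.6, so it suffices to prove (12) for large $k$. Let $\ell$ be a Lipschitz constant of $\nabla Q$ near $z^*$.

The optimality conditions show that the vector with components
$$\nabla_iQ(z_{k+1})-\nabla_iQ(z_{k+1}^{\le i},z_k^{>i})-(z_{k+1}^i-z_k^i)/\lambda_k^i$$
belongs to $\partial L(z_{k+1})$. Its norm is at most $C\Delta_k$, so the PLK condition gives the second inequality in (12).

Lemma 4.1 with $\tau=3$ and $b=0$, together with the PLK condition, provides $\bar z$ with $L(\bar z)\le L(z^*)$ and $d:=\|\bar z-z_k\|\le3\varphi(a_k)$. Test the $i$th subproblem with $\bar z^i$, and replace $z_k^{>i}$ by $\bar z^{>i}$ on both sides. As in (5), this replacement costs at most $\ell(\Delta_k+d)d$. Thus
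$$f_i(z_{k+1}^i)+Q(z_{k+1}^{\le i},\bar z^{>i})+\frac{\|z_{k+1}^i-z_k^i\|^2}{2r_+}\le f_i(\bar z^i)+Q(z_{k+1}^{<i},\bar z^{\ge i})+\frac{\|\bar z^i-z_k^i\|^2}{2r_-}+\ell(\Delta_k+d)d.$$
When we sum over $i$, the terms with $Q$ telescope, and we get
$$L(z_{k+1})+\frac{\Delta_k^2}{2r_+}\le L(\bar z)+\frac{d^2}{2r_-}+N\ell(\Delta_k+d)d.$$
Since $L(\bar z)\le L(z_{k+1})$, this quadratic inequality yields $\Delta_k\le Cd\le C\varphi(a_k)$, which is the first inequality in (12). $\square$

For two players, our results also quantify the effect of costs to move. Let $\nu=1$ and $q\in(0,1/2)$. With such costs, the potential comes within $\varepsilon$ of its limit after at most
$$\frac{\log\log(1/\varepsilon)}{\log\big((1-q)/q\big)}+O(1)$$
rounds. With exact best responses, Theorem 4.5(ii) halves the leading term. Example 3.2 attains both bounds, however small the fixed coefficient of the costs to move is.
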